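# Optimal Rates for Meta-Learning Structured Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many tasks are needed to meta-learn a structured preconditioner in the ARUBA framework of Khodak, Balcan, and Talwalkar. For every geodesically flat-embedded (totally geodesic) cone of preconditioners, the minimax rate for methods that stay in the cone is $\Theta(T^{-1/\kappa})$, where $T$ is the number of tasks and $\kappa$ is an explicit combinatorial invariant. Convex families have $\kappa=2$ and all others have $\kappa\ge4$. Kronecker products of two $n\times n$ factors have $\kappa=2n$, and products of three have $\kappa=2^{\Theta(n)}$. We then show that damping the spectrum removes the obstruction. A proximal method that keeps the preconditioner in factored form has rate $\tilde O(\sqrt{r/T})$ against polynomially conditioned comparators, where $r$ is the rank of the family.

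## 1 Introduction

Gradient-based meta-learning uses past tasks to configure the descent method run on the next one. Besides an initialization, one can learn a preconditioner that encodes the directions in which tasks differ. A full $d\times d$ matrix is usually too large, so methods such as Meta-Curvature [2] use Kronecker products, as Shampoo [3] does for single tasks.

Khodak, Balcan, and Talwalkar [1] analyze this problem by Average Regret-Upper-Bound Analysis (ARUBA), in which the meta-learner's loss on a task is the regret bound of the within-task method. They introduce a general family $\mathcal M$ of preconditioners and treat three convex cases: scalar, diagonal, and full matrices. Their rates worsen as the family grows, which suggests that Kronecker products should be no harder than full matrices.

We ask **which property of $\mathcal M$ determines the rate**. The answer depends on whether the meta-learner is *proper*, meaning that it plays elements of $\mathcal M$, as the methods of [1] do. Our results are as follows:

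- **The Optimal Rate of Every Geometry:** The proper minimax rate lies between $\frac1{22}T^{-1/\kappa}$ and $66(d^2/T)^{1/\kappa}$. The invariant $\kappa$ measures how unbalanced the linear relations among the log-eigenvalues of $\mathcal M$ can be.
- **A Barrier for Kronecker Products:** To reach a fixed small constant accuracy, a proper method needs exponentially many tasks for two factors and doubly exponentially many for three. This holds for i.i.d. tasks from a known distribution. The same exponent also limits the actual regret of preconditioned gradient descent.
- **Fast Rates via Damping:** Playing $(X+\delta I)(I+\delta X)^{-1}$ in place of $X\in\mathcal M$ restores a $\tilde O(1/\sqrt T)$ rate for every geometry. For polynomially conditioned comparators the complexity is the rank, which is $O(n)$ in both Kronecker examples although they have $\Theta(n^2)$ parameters.

| Family | Rank $r$ | $\kappa$ | Worst-case rate in [1] | Optimal proper rate |
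|---|---|---|---|---|
| scalar | $1$ | $2$ | $T^{-1/4}$ | $T^{-1/2}$ |
| diagonal | $d$ | $2$ | $T^{-1/5}$ | $T^{-1/2}$ |
| full matrix | $d$ | $2$ | $T^{-1/8}$ | $T^{-1/2}$ |
| two $n\times n$ factors | $2n-1$ | $2n$ | none | $T^{-1/(2n)}$ |
| three $n\times n$ factors | $3n-2$ | $2^{\Theta(n)}$ | none | $T^{-2^{-\Theta(n)}}$ |

### 1.1 Related Work

**Online Meta-Learning:** The closest work is [1, Section 4], whose losses and benchmark we use and whose Riccati update our first algorithm generalizes. Rates of order $1/\sqrt T$ are known for learning a bias, a trace-bounded matrix with tuned regularization, or a step-size in a fixed interval [4–6]. Those analyses require a convex set of meta-parameters.

**Structured Preconditioners:** Xie et al. [7] unify single-task analyses for families coming from matrix algebras, and show that the monotonicity they rely on fails for two-sided Kronecker products. The ARUBA loss has the same form as the fitting criterion of Li [8], who studies its optimization over Lie groups. Geodesic convexity over Kronecker products is familiar from covariance estimation [9]. We know of no earlier minimax rates for the online problem over a nonconvex family.

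**Scaling Problems:** Offline, our objective is a norm minimization problem over a group orbit [10]. Franks and Reichenbach [11] show that near-minimizers for 3-tensor scaling can need doubly exponential condition number, and our three-factor bound is an online counterpart of this phenomenon. Bez et al. [12] control near-minimizers of operator capacity by passing to commuting matrices, as we do. Our $\kappa$ is an $\ell_1$ version of the circuit imbalance from linear programming, where it underlies Hoffman-type proximity theorems [13].

**Improper Learning:** Proper and improper rates are known to differ for logistic regression [14]. Our second algorithm pays for instability with the gap between a loss and its surrogate, an idea of van der Hoeven [15]. It uses implicit steps to avoid curvature terms, as in [16].

## 2 Average Regret-Upper-Bounds over a Geometry

Each task $t\in[T]$ consists of $m$ convex $G$-Lipschitz losses $\ell_{t,i}$ on a closed convex set $\Theta\subset\mathbb R^d$. Its optimum $\theta_t^*$ is the minimizer of their sum of least norm, and is revealed after the task. The meta-learner picks $\phi_t\in\Theta$ and $H_t\succ0$ and plays
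$$\theta_{t,i}=\arg\min_{\theta\in\Theta}\ \tfrac12\|\theta-\phi_t\|_{H_t^{-1}}^2+\langle\nabla_{t,1:i-1},\theta\rangle ,$$
where $\nabla_{t,i}$ is a subgradient of $\ell_{t,i}$ at $\theta_{t,i}$ and a subscript $a{:}b$ denotes a sum. By the standard mirror descent bound [1, Section 4], the regret on task $t$ is at most $U_t(\phi_t,H_t)$, where
$$U_t(\phi,H)=\tfrac12\|\theta_t^*-\phi\|_{H^{-1}}^2+\sum_{i=1}^m\|\nabla_{t,i}\|_H^2 .$$
The task-averaged regret $\bar R_T$ is therefore at most $\bar U_T=\frac1T\sum_tU_t(\phi_t,H_t)$. As in [1], the benchmark is
$$\bar U_T^*(H)=\min_\phi\frac1T\sum_{t=1}^TU_t(\phi,H),\qquad \bar U_T^*=\inf_{H\in\mathcal M}\bar U_T^*(H).$$
The *rate* of a meta-learner is the worst-case value of $\bar U_T-\bar U_T^*$.

We assume that $\phi_1$ and all optima lie in a convex set of diameter $D$, and choose units so that $D=\sqrt2$ and $G\sqrt m=1$. For general units, multiply preconditioners by $D/(G\sqrt{2m})$ and bounds by $DG\sqrt{m/2}$.

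Both of our algorithms use the initialization $\phi_{t+1}=\frac1t\theta^*_{1:t}$ of [1]. Let $u_t=(\theta_t^*-\phi_t)/\sqrt2$ and $Q_t=\sum_i\nabla_{t,i}\nabla_{t,i}^\top$, so that $\|u_t\|\le1$ and $\operatorname{Tr}Q_t\le1$. Define
$$f_t(H)=U_t(\phi_t,H)=u_t^\top H^{-1}u_t+\operatorname{Tr}(Q_tH),\qquad g_t(H)=\left(1-\tfrac1t\right)u_t^\top H^{-1}u_t+\operatorname{Tr}(Q_tH).$$
The usual recursion for the sample covariance gives
$$g_{1:T}(H)=T\bar U_T^*(H),\qquad \left(1-\tfrac1t\right)f_t\le g_t\le f_t. \tag{1}$$

**Definition 2.1.** A **geometry** is a set $\mathcal M=\{e^Y:Y\in\mathfrak p\}$, where $\mathfrak p$ is a linear space of symmetric matrices containing $I$, such that $XX'X\in\mathcal M$ for all $X,X'\in\mathcal M$.

Scalar, diagonal, and full matrices are geometries, and so are direct sums and Kronecker products of geometries.

Fix a maximal commuting subspace $\mathfrak a\subset\mathfrak p$ and an orthonormal basis $e_1,\dots,e_d$ that diagonalizes it. We identify $\mathfrak a$ with a subspace of $\mathbb R^d$, the space of log-spectra of $\mathcal M$. The following quantities do not depend on these choices (Appendix A).

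**Definition 2.2.** The **rank** of $\mathcal M$ is $r=\dim\mathfrak a$. A **circuit** is a nonzero $a\in\mathfrak a^\perp$ with inclusion-minimal support. The **imbalance** of $\mathcal M$ is
$$\kappa=\max\left\{\frac{\|a\|_1}{|a_j|}\ :\ a\text{ a circuit},\ a_j\ne0\right\},$$
with $\kappa=2$ if there are no circuits.

**The Case of Kronecker Products:** Consider a $2\times2$ parameter and two diagonal factors. The four learning rates satisfy $h_{11}=h_{12}h_{21}/h_{22}$, which is a circuit with four equal magnitudes. Suppose that reaching loss $\varepsilon$ on typical tasks requires $h_{12},h_{21}\ge1/\varepsilon$ and $h_{22}\le\varepsilon$. Then $h_{11}\ge\varepsilon^{-3}$, so a single task with noisy gradients in that entry costs about $\varepsilon^{-3}$. Balancing this against $T\varepsilon$ suggests the rate $T^{-1/4}$, and the next section shows that this calculation is tight in general.

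**Proposition 2.1.**

1. If $\mathcal M$ is convex, then $\kappa=2$ and $\mathcal M$ is closed under applying any positive function to the spectrum. Otherwise $\kappa\ge4$.
2. Kronecker products of an $n_1\times n_1$ and an $n_2\times n_2$ factor have $r=n_1+n_2-1$ and $\kappa=2\min\{n_1,n_2\}$.
3. Kronecker products of three $n\times n$ factors have $r=3n-2$ and $2^{n+1}-2\le\kappa\le1+r3^{r/2}$.

The proof is in Appendix B.

## 3 Adapting within the Geometry

The best preconditioner in hindsight can be arbitrarily ill-conditioned. The imbalance controls how far its spectrum can be truncated without leaving $\mathcal M$. Write $\tilde H=H^{-1}\oplus H$, and apply scalar functions to symmetric matrices through their eigenvalues.

**Lemma 3.1.** Let $H\in\mathcal M$, $L\ge0$, and $K=e^{(\kappa-1)L}$. There is $H'\in\mathcal M$ commuting with $H$ such that
$$\tilde H'\preceq\min\{\tilde H,K\}+e^{-L}I. \tag{2}$$
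Moreover, corresponding eigenvalues $x_j$ of $\log H$ and $y_j$ of $\log H'$ satisfy $|y_j|\le\min\{|x_j|,\log K\}$.

*Proof.* Choose $\mathfrak a$ to contain $x=\log H$. It suffices to find $y\in\mathfrak a$ with $x_jy_j\ge0$ and
$$\min\{|x_j|,L\}\le|y_j|\le\min\{|x_j|,(\kappa-1)L\}\quad\text{for all }j.$$
Indeed, for either sign we then have $\pm y_j\le\min\{\pm x_j,\log K\}$ if $\pm x_j\ge-L$, and $\pm y_j\le-L$ otherwise. This gives (2).

Flipping coordinate signs preserves the magnitudes of circuit entries, so assume $x\ge0$. The constraints on $y$ define a box. By [17, Theorem 22.6], if a subspace misses a box, then some circuit $a$ has $\langle a,y\rangle<0$ on the whole box.

Let $y$ be the corner that takes the upper endpoint where $a_j>0$ and the lower endpoint elsewhere. If $x_j\le(\kappa-1)L$ whenever $a_j>0$, then $\langle a,y\rangle\ge\langle a,x\rangle=0$. Otherwise some $k$ has $a_k>0$ and $y_k=(\kappa-1)L$, so
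$$\langle a,y\rangle\ge a_k(\kappa-1)L-L\sum_{j\ne k}|a_j|\ge0.$$
Both cases are contradictions. ∎

> **Algorithm 1 (proper).** On task $t$, use the running-mean initialization and
> $$H_t=\arg\min_{H\in\mathcal M}\ d\operatorname{Tr}(H+H^{-1})+g_{1:t-1}(H).$$

The objective is geodesically convex, and the algorithm needs neither $T$ nor $\kappa$. For full matrices it is the Riccati update of [1, Theorem 4.2], with a centered covariance and a regularizer that does not grow with $t$.

**Theorem 3.1.** For every geometry and every sequence of tasks, Algorithm 1 satisfies
$$\bar R_T\le\bar U_T\le\bar U_T^*+66\left(\frac{d^2}T\right)^{1/\kappa}.$$

The proof is in Appendix C. Our lower bounds are proved in Appendix D. They allow randomized meta-learners with arbitrary initializations, and assume that $m$ is even and that $\Theta$ contains the ball of radius $1/\sqrt2$ about the origin.

**Theorem 3.2.** For every geometry, $T\ge1$, and $C\ge1$, there is a task distribution such that, on i.i.d. tasks, every proper meta-learner has
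$$\mathbb E\left[\bar U_T-C\bar U_T^*\right]\ge\frac1{22C}\,T^{-1/\kappa}.$$

Thus the minimax proper rate of every geometry is $\Theta(T^{-1/\kappa})$, with no logarithmic gap. Relaxing the benchmark by a constant factor does not change the exponent. For two square factors we have $d^{2/\kappa}=n^{2/n}<2.09$, so even the constants are absolute.

**Corollary 3.1.** For two $n\times n$ Kronecker factors, the minimax proper rate lies between $\frac1{22}T^{-1/(2n)}$ and $138\,T^{-1/(2n)}$. Reaching rate $1/44$ requires $T\ge4^n$. For three factors it requires $T\ge2^{2^{n+1}-2}$.

One might suspect that this reflects slack in the upper bounds $U_t$. The next result shows that it does not.

**Theorem 3.3.** Let $\mathcal M$ consist of Kronecker products with any number of factors, and let $\Theta=\mathbb R^d$. For $p\in(0,\frac14]$ and $m\ge T^{2/\kappa}/p^2$, there is a task distribution such that, on i.i.d. tasks, every proper meta-learner has
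$$\mathbb E\bar R_T\ge\frac{\sqrt p}{27r}\,T^{-1/\kappa}\qquad\text{and}\qquad\mathbb E\bar U_T^*\le3p\,T^{-1/\kappa}.$$

For small enough $p$, the actual regret therefore exceeds any prescribed multiple of the benchmark by $\Omega(T^{-1/\kappa})$.

## 4 Fast Rates via Damping

We now keep the state of the meta-learner in $\mathcal M$ but transform its spectrum before use. Write $\|\cdot\|$ for the spectral norm. Lemma A.2 provides a Euclidean norm $|\cdot|$ on $\mathfrak p$ with
$$\|Y\|\le|Y|\le\sqrt r\,\|Y\| \tag{3}$$
for which $\rho(X,X')=|\log(X^{-1/2}X'X^{-1/2})|$ is a metric of nonpositive curvature. For Kronecker products one can take $|Y|=\sqrt{r/d}\,\|Y\|_F$.

> **Algorithm 2 (damped).** Fix $\delta>0$ and set $X_1=X_2=I$. On task $t$, use the running-mean initialization and
> $$H_t=(X_t+\delta I)(I+\delta X_t)^{-1}.$$
> After each task $t\ge2$, set
> $$X_{t+1}=\arg\min_{X\in\mathcal M}\ \log\left(1+\tfrac\delta2f_t(X)\right)+\tfrac12\rho(X,X_t)^2.$$

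**Theorem 4.1.** For every geometry, every sequence of tasks, and every $H\in\mathcal M$, Algorithm 2 satisfies
$$\bar R_T\le\bar U_T\le\bar U_T^*(H)+2\delta+\frac{r\|\log H\|^2+2\log T}{\delta T}+\frac2T.$$

*Proof.* Let $\beta=\delta/2$, $\Lambda_t=\log(1+\beta f_t)$, and $z_t=\beta f_t(X_t)/(1+\beta f_t(X_t))$.

We first bound the loss of the damped matrix. Write $f_t(X_t)=\sum_kc_kh_k$, where the $h_k$ are the eigenvalues of $\tilde X_t$, $c_k\ge0$, and $\sum_kc_k\le2$. Damping commutes with inversion, and it maps $h$ to at most $\delta+\psi(h)$, where $\psi(h)=h/(1+\delta h)$. Since $\psi$ is concave and $\psi(0)=0$, Jensen's inequality gives
$$f_t(H_t)\le2\delta+2\psi\big(f_t(X_t)/2\big)=2\delta+z_t/\beta. \tag{4}$$

Next fix $t\ge2$ and let $\rho_t=\rho(X_t,X_{t+1})$. By (6) in Appendix A, $\Lambda_t$ is a log-sum-exp along every geodesic, and hence is geodesically convex. By (3) and (6), its initial derivative along the geodesic from $X_t$ to $X_{t+1}$ has magnitude at most $z_t\rho_t$. Also $\Lambda_t(X_t)=-\log(1-z_t)\ge z_t+z_t^2/2$. Therefore
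$$\Lambda_t(X_{t+1})+\tfrac12\rho_t^2\ge z_t+\tfrac12(z_t-\rho_t)^2\ge z_t.$$
In nonpositive curvature the proximal objective is 1-strongly geodesically convex [18]. Comparing its minimizer $X_{t+1}$ with $H$ yields
$$z_t\le\Lambda_t(H)+\tfrac12\rho(X_t,H)^2-\tfrac12\rho(X_{t+1},H)^2. \tag{5}$$
By (1), $\Lambda_t(H)\le\log\frac t{t-1}+\beta g_t(H)$. Summing (5) and using (3), we get
$$z_{2:T}\le\beta T\bar U_T^*(H)+\log T+\tfrac r2\|\log H\|^2.$$
Combining this with (4) and $f_1(H_1)=f_1(I)\le2$ completes the proof. ∎

**Corollary 4.1.** Let $T\ge2$ and $B\ge0$, and set $\delta=\sqrt{(rB^2+2\log T)/(2T)}$. Then
$$\bar U_T\le\inf_{H\in\mathcal M,\ \|\log H\|\le B}\bar U_T^*(H)+\sqrt{\frac{8(rB^2+2\log T)}T}+\frac2T.$$
For $B=(\kappa-1)\log T$, this gives $\bar U_T\le\bar U_T^*+O(\kappa\sqrt{r/T}\log T)$.

The second claim follows from Lemma 3.1 with $L=\log T$, since replacing $H$ by $H'$ raises each $g_t$ by at most $2/T$.

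Damping thus moves $\kappa$ from the exponent to a prefactor. It removes $\kappa$ altogether for *polynomially conditioned* comparators, meaning those with $\|\log H\|=O(\log T)$. For convex geometries, Algorithm 2 is proper by Proposition 2.1 and has rate $O(\sqrt{r/T}\log T)$ against all comparators.

**Theorem 4.2.** For every geometry and $T\ge1$, there is a task distribution such that, on i.i.d. tasks, every meta-learner playing arbitrary $H_t\succ0$ has
$$\mathbb E\left[\bar U_T-\bar U_T^*\right]\ge\frac1{10}\sqrt{\frac{\min\{r,T\}}T}.$$
For Kronecker products of $q$ factors, this remains true when the benchmark is restricted to $\|\log H\|\le(2q-1)\log(100T)$.

For $T\ge r$, Algorithm 2 is therefore optimal up to a factor $O(\log T)$ for all convex geometries. The same holds for polynomially conditioned Kronecker products with a fixed number of factors.

**Remark 4.1.** For Kronecker factors of sizes $n_i$, Algorithm 2 keeps $O(d+\sum_in_i^2)$ numbers between tasks. The matrix $H_t$ is generally not a Kronecker product, but it shares the product eigenbasis of $X_t$. Once the factors are diagonalized, it can be applied in time $O(d\sum_in_i)$.

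## 5 Conclusion

The optimal proper rate of ARUBA is set by the circuit imbalance of the family of preconditioners. It is $T^{-1/2}$ exactly when the family is convex, and it is far slower for Kronecker products. Damping restores the exponent while preserving the factored representation.

One gap remains. For improper methods facing arbitrarily ill-conditioned comparators in a nonconvex geometry, our bounds differ by a factor $O(\kappa\log T)$. We do not know whether the dependence on $\kappa$ can be removed there.

## A Background on Geometries

By Definition 2.1, any $X,X'\in\mathcal M$ satisfy $X'=X^{1/2}e^YX^{1/2}$ for some $Y\in\mathfrak p$. The geodesic $X(s)=X^{1/2}e^{sY}X^{1/2}$ lies in $\mathcal M$ for all real $s$. Diagonalizing $Y$ gives nonzero vectors $v_1,\dots,v_{2d}$ such that, for every symmetric $Z$,
$$\operatorname{Tr}\big(Z\tilde X(s)\big)=\sum_{k=1}^{2d}(v_k^\top Zv_k)\,e^{sy_k}, \tag{6}$$
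where the $y_k$ are the eigenvalues of $-Y$ and $Y$.

We use the following classical facts [19; 20, Chapters IV–VII].

- **(F1)** We have $[A,[A,Y]]\in\mathfrak p$ for all $A,Y\in\mathfrak p$.
- **(F2)** The group $\mathcal K$ of orthogonal matrices generated by $\exp[\mathfrak p,\mathfrak p]$ preserves $\mathfrak p$ under conjugation. It acts transitively on the maximal commuting subspaces. In particular, $r$ and $\kappa$ are well defined.
- **(F3)** There is a decomposition $\mathfrak p=\mathfrak p_0\oplus\dots\oplus\mathfrak p_l$ into $\mathcal K$-invariant subspaces that commute with one another, with $\mathfrak p_0$ central. For $i\ge1$, $\exp\mathfrak p_i$ with the affine-invariant Frobenius metric is an irreducible symmetric space of nonpositive curvature.
- **(F4)** Correspondingly, $\mathfrak a=\mathfrak p_0\oplus\mathfrak a_1\oplus\dots\oplus\mathfrak a_l$. The stabilizer of $\mathfrak a$ in $\mathcal K$ acts on it as a product of reflection groups, called the Weyl group. Its $i$th factor acts irreducibly on $\mathfrak a_i$ and trivially on the other summands.

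**Lemma A.1.** For $H\in\mathcal M$, the diagonal $y$ of $\log H$ belongs to $\mathfrak a$, and $(H^{\pm1})_{jj}\ge e^{\pm y_j}$ for all $j$.

*Proof.* Choose $A\in\mathfrak a$ generic, so that $A_{ii}=A_{jj}$ only if all elements of $\mathfrak a$ agree in these two coordinates. The map $Y\mapsto[A,[A,Y]]$ multiplies $Y_{ij}$ by $(A_{ii}-A_{jj})^2$, and it preserves $\mathfrak p$ by (F1). The orthogonal projection onto its kernel is a polynomial in this map, so it also preserves $\mathfrak p$.

The projection of $\log H$ commutes with $\mathfrak a$, so it lies in $\mathfrak a$ by maximality. It has the same diagonal as $\log H$, which proves the first claim. The second is Jensen's inequality in an eigenbasis of $H$. ∎

**Lemma A.2.** There is a Euclidean norm on $\mathfrak p$ satisfying (3) for which $(\mathcal M,\rho)$ is a Hadamard space with geodesics $X(s)$.

*Proof.* By John's theorem, the maximum-volume ellipsoid in the spectral-norm ball of $\mathfrak a$ defines a norm satisfying (3) on $\mathfrak a$. This ellipsoid is unique, hence Weyl-invariant. By (F4), its inner product makes the summands of $\mathfrak a$ orthogonal and is a positive multiple of the trace form on each $\mathfrak a_i$.

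Extend it to $\mathfrak p$ by keeping the summands orthogonal and using the same multiple on each $\mathfrak p_i$. The extension is $\mathcal K$-invariant, so (F2) gives (3) on all of $\mathfrak p$. By (F3), $\rho$ is the product of a Euclidean metric and rescaled Hadamard metrics, and the geodesics are unchanged. ∎

For Kronecker products, $r=1+\sum_i(n_i-1)$, and each $Y\in\mathfrak p$ is $sI$ plus a Kronecker sum of traceless matrices $Y_i$. Tracelessness gives $\|Y_i\|^2\le\frac{n_i-1}{n_i}\|Y_i\|_F^2$. By the triangle inequality and Cauchy–Schwarz,
$$\|Y\|^2\le r\Big(s^2+\sum_i\|Y_i\|_F^2/n_i\Big)=\frac rd\|Y\|_F^2\le r\|Y\|^2.$$
This justifies the explicit norm given in Section 4.

## B Computing the Imbalance

We prove Proposition 2.1. Call $J\subset[d]$ *independent* if the map $y\mapsto y_J$ from $\mathfrak a$ to $\mathbb R^J$ is onto, and a *basis* if it is bijective.

**Part 1.** Since $I\in\mathfrak a$, the entries of a circuit sum to zero. A circuit with two nonzero entries is a multiple of some $e_i-e_j$ and has ratio 2. In a larger circuit, one sign class has at least two entries and total mass $\|a\|_1/2$, so some ratio is at least 4. Circuits span $\mathfrak a^\perp$. Hence $\kappa=2$ exactly when $\mathfrak a$ consists of all vectors that are constant on the blocks of some partition, and otherwise $\kappa\ge4$.

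If $\kappa=2$, then $\mathfrak a$ is closed under entrywise functions. By (F2), $\mathfrak p$ is closed under spectral functions. So $\mathcal M$ is the set of positive definite elements of $\mathfrak p$, which is convex and has the stated closure property.

Conversely, suppose $\mathcal M$ is convex. Differentiating $\log((1-s)I+sH)\in\mathfrak p$ at $s=0$ shows that $\mathcal M\subset\mathfrak p$. For $Y\in\mathfrak a$, the diagonal matrices $e^{sY}$ then lie in $\mathfrak a$ by maximality, and so do all powers of $Y$. Polynomials in a generic $Y$ give every vector that is constant on the classes of coordinates that $\mathfrak a$ does not separate. Hence $\kappa=2$.

**Part 2.** Here $\mathfrak a=\{(x_i+x_j')_{ij}\}$, and $\mathfrak a^\perp$ consists of the matrices with zero row and column sums. Its circuits are the multiples of alternating $\pm1$ vectors on simple cycles of the complete bipartite graph $K_{n_1,n_2}$. If both sides have at least two vertices, the longest cycle has length $2\min\{n_1,n_2\}$. Otherwise there are no cycles and $\kappa=2$.

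**Part 3.** Here $\mathfrak a=\{(x_i+x_j'+x_k'')_{ijk}\}$, and we may normalize $x_1'=x_1''=0$. Let $J$ consist of $(1,1,1)$ and the three permutations of $(i+1,i,i)$ for each $i<n$. By induction on $i$, an element of $\mathfrak a$ that vanishes on $J$ is zero. Since $|J|=r$, the set $J$ is a basis.

Expressing any other coordinate through a basis gives a circuit, so $\|y\|_\infty\le(\kappa-1)\|y_J\|_\infty$ on $\mathfrak a$. Take
$$y_{ijk}=b_i+b_j+b_k,\qquad b_i=(-1)^{i-1}\left(2^{i+1}/3-1\right).$$
Then $|y|=1$ on $J$ and $|y_{nnn}|=2^{n+1}-3$, which gives the lower bound.

For the upper bound, each coordinate is a $0/1$ combination of the $r$ free parameters with at most three terms. The support of a circuit, minus any index $k$, extends to a basis. Cramer's rule and Hadamard's inequality then give $|a_j/a_k|\le3^{r/2}$ for each of the at most $r$ other entries. ∎

## C Guarantee for the Proper Algorithm

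Let $\alpha=1-1/\kappa\in[\frac12,1)$. Define
$$Z_t=\left(1-\tfrac1t\right)u_tu_t^\top\oplus Q_t,\qquad W_t=dI_{2d}+Z_{1:t-1},\qquad F_t(H)=\operatorname{Tr}(W_t\tilde H).$$
Then $g_t(H)=\operatorname{Tr}(Z_t\tilde H)$, $\operatorname{Tr}Z_t\le2$, and $Z_t\preceq I$. The function $F_t$ is coercive, and $H_t$ minimizes it over $\mathcal M$.

We first show that $H_t$ can be extreme only in directions where little data has been seen.

**Lemma C.1.** If $0\preceq Z\preceq\mu W_t$ and $\operatorname{Tr}Z\le2$, then $\operatorname{Tr}(Z\tilde H_t)\le6\max\{1,\mu t\}^\alpha$.

*Proof.* Apply Lemma 3.1 to $H_t$ to obtain $H'$, and let $E=(\tilde H_t-(K+1)I)_+$. Since $2\cosh y_j\le\min\{2\cosh x_j,K+1\}$, we have $\operatorname{Tr}(\tilde H_t-\tilde H')\ge\operatorname{Tr}E$. By (2), also $\tilde H_t-\tilde H'\succeq E-e^{-L}I$. Using the first inequality for the regularizer and the second for the data, optimality of $H_t$ gives
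$$0\ge F_t(H_t)-F_t(H')\ge\operatorname{Tr}(W_tE)-2te^{-L}.$$
Therefore
$$\operatorname{Tr}(Z\tilde H_t)\le2(K+1)+\operatorname{Tr}(ZE)\le4K+2\mu te^{-L}.$$
Take $e^{\kappa L}=\max\{1,\mu t\}$. ∎

**Lemma C.2.** If $Z_t\preceq\mu W_t$, then $\Delta_t:=F_{t+1}(H_t)-F_{t+1}(H_{t+1})\le\frac\mu2g_t(H_t)$.

*Proof.* Along the geodesic from $H_t$ to $H_{t+1}$, (6) gives $F_t=\sum_kb_ke^{sy_k}$ and $g_t=\sum_kc_ke^{sy_k}$, with $b_k>0$ and $0\le c_k\le\mu b_k$. Optimality of $H_t$ gives $\sum_kb_ky_k=0$. Maximizing each summand over $y_k$, we obtain
$$\Delta_t=\sum_k\big[(b_k+c_k)(1-e^{y_k})+b_ky_k\big]\le\sum_k\Big[c_k-b_k\log\Big(1+\frac{c_k}{b_k}\Big)\Big]\le\sum_k\frac{c_k^2}{2b_k}\le\frac\mu2g_t(H_t).\quad∎$$

*Proof of Theorem 3.1.* Since $F_1(H_1)=2d^2$, telescoping and (1) give
$$T\bar U_T\le\sum_{t=1}^T\frac{f_t(H_t)}t+\Delta_{1:T}+\Big(\min_{\mathcal M}F_{T+1}-2d^2\Big).$$
We bound the three terms in turn.

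*Initialization.* Lemma C.1 with $Z=u_tu_t^\top\oplus Q_t$ and $\mu=1$ gives $f_t(H_t)\le6t^\alpha$. The first term is therefore at most $6T^\alpha/\alpha\le12T^\alpha$.

*Stability.* Let $\mu_t=\operatorname{Tr}(W_t^{-1}Z_t)$, so that $Z_t\preceq\mu_tW_t$. The two lemmas give
$$\Delta_t\le3\mu_t\max\{1,\mu_tT\}^\alpha\le3/T+3T^\alpha\mu_t^{1+\alpha}.$$
We sum these by a potential argument in the style of [21]. Since $W_{t+1}\preceq2W_t$, we have $\mu_t\le2\operatorname{Tr}(W_{t+1}^{-1}Z_t)$. Jensen's inequality and convexity of $W\mapsto\operatorname{Tr}W^{-\alpha}$ then give
$$\mu_t^{1+\alpha}\le2^{1+2\alpha}\operatorname{Tr}(W_{t+1}^{-1-\alpha}Z_t)\le\frac{2^{1+2\alpha}}\alpha\left(\operatorname{Tr}W_t^{-\alpha}-\operatorname{Tr}W_{t+1}^{-\alpha}\right).$$
The coefficient is at most 8 for $\alpha\in[\frac12,1]$, and $\operatorname{Tr}W_1^{-\alpha}=2d^{1/\kappa}$. Hence $\Delta_{1:T}\le3+48d^{1/\kappa}T^\alpha$.

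*Regularization.* For any $H\in\mathcal M$, apply Lemma 3.1 with $e^{\kappa L}=\max\{1,T/d^2\}$. Since $\operatorname{Tr}\tilde H'\le d(K+1)$,
$$F_{T+1}(H')-2d^2\le g_{1:T}(H)+2Te^{-L}+d^2(K-1)\le T\bar U_T^*(H)+3d^{2/\kappa}T^\alpha.$$

The error terms sum to at most $66d^{2/\kappa}T^\alpha$. Divide by $T$ and take the infimum over $H$. ∎

## D Lower Bounds

### D.1 Elementary Tasks

For each coordinate $j$ we use two types of task.

- **Type $(j,+)$:** The losses alternate between $\theta_j/(2\sqrt m)$ and $-\theta_j/(2\sqrt m)$. Then $\theta^*=0$ and $Q=e_je_j^\top/4$.
- **Type $(j,-)$:** Draw a uniform sign $\xi$ and use the loss $\tau|\theta_j-\xi/\sqrt2|$ in every round, where $0<\tau\le1/\sqrt m$. Then $\theta^*=\xi e_j/\sqrt2$ and $Q\preceq m\tau^2e_je_j^\top$.

For any $\phi$ and $H\succ0$ chosen before the task, averaging over $\xi$ shows that type $(j,\pm)$ has
$$\mathbb E\,U(\phi,H)\ge\tfrac14(H^{\pm1})_{jj}. \tag{7}$$

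The comparator $\phi=0$, $H=e^y$ with $y\in\mathfrak a$ pays $\frac14e^{\pm y_j}$, which we call its *ideal cost*. On type $(j,-)$ it pays at most $m\tau^2e^{y_j}$ in addition. There are finitely many sequences of types, so we can fix a near-optimal $y$ for each and then take $\tau$ small. For Theorems 3.2 and 4.2, it therefore suffices to prove a strictly better constant against the ideal cost.

Now take a circuit attaining $\kappa$ at an index $k$, scale it so that $a_k=1$, and let $J$ be the rest of its support. Then $J$ is independent and
$$y_k=-\sum_{j\in J}a_jy_j\quad\text{for all }y\in\mathfrak a,\qquad\sum_{j\in J}|a_j|=\kappa-1. \tag{8}$$
If there are no circuits, (8) holds with $J=\{k\}$ and coefficient $-1$.

Let $\sigma_j=\operatorname{sign}a_j$ for $j\in J$. Call type $(k,+)$ *rare* and the types $(j,\sigma_j)$ *common*. By independence, there is $x\in\mathfrak a$ with $x_j=-\sigma_j$ on $J$, and (8) gives $x_k=\kappa-1$. The comparator $e^{sx}$ has ideal cost $\frac14e^{-s}$ on common tasks and $\frac14e^{(\kappa-1)s}$ on rare ones.

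### D.2 Proof of Theorem 3.2

Let $p=1/(4C^2)$. Each task is rare with probability $p/T$. Otherwise it has type $(j,\sigma_j)$ with probability $|a_j|/(\kappa-1)$. For $N\in[0,T]$, the weighted AM–GM inequality gives
$$\Gamma(N):=\inf_{s\in\mathbb R}\left[Ne^{(\kappa-1)s}+(T-N)e^{-s}\right]=c\,N^{1/\kappa}(T-N)^\alpha,$$
where $\alpha=1-1/\kappa$ and $c=\kappa^{1/\kappa}\alpha^{-\alpha}\ge1$.

Condition on $\phi_t$ and $H_t\in\mathcal M$. Take $y$ from Lemma A.1 and let $s=y_k/(\kappa-1)$. By Jensen's inequality and (8),
$$\sum_{j\in J}\frac{|a_j|}{\kappa-1}e^{\sigma_jy_j}\ge e^{-s}.$$
Together with (7), this shows that the expected cost of the task is at least $\Gamma(p)/(4T)$.

If $N$ tasks are rare, the infimum of the total ideal cost is at most $\Gamma(N)/4$. Since $N$ is an integer, $\Gamma(N)\le cN(T-p)^\alpha$, and $\mathbb EN=p$. The meta-learner's expected total cost minus $C$ times the expected ideal benchmark is therefore at least
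$$\frac c4(T-p)^\alpha\left(p^{1/\kappa}-Cp\right)\ge\frac14\cdot\frac34T^\alpha\cdot\frac1{4C}>\frac{T^\alpha}{22C}.\quad∎$$

### D.3 Proof of Theorem 3.3

Set $\tau=1/m$. Each task is rare with probability $p/T$, and is otherwise uniform over the at most $r$ common types. Since $\Theta=\mathbb R^d$, the iteration is $\theta_{i+1}=\theta_i-H\nabla_i$. Write $h=H_{jj}$.

On type $(j,+)$, each pair of rounds has total loss $h/(4m)$, so the regret is $h/8$.

On type $(j,-)$, with probability at least $\frac12$, coordinate $j$ starts at distance at least $1/\sqrt2$ from its optimum. It moves at most $h/m$ per round, so it stays at distance at least $\frac12$ for at least $\min\{m,m/(5h)\}$ rounds. The expected regret is thus at least $\frac1{20}\min\{1,1/h\}$.

The diagonal of a Kronecker product is the Kronecker product of the diagonals, so $y=(\log H_{jj})_j\in\mathfrak a$. Define $L$ by $e^{\kappa L}=T/p$. There are two cases.

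- If $y_k\ge(\kappa-1)L$, the rare type contributes expected regret at least $e^{-L}/8$.
- Otherwise, (8) gives some $j\in J$ with $\sigma_jy_j>-L$. This type contributes at least $\frac3{4r}\cdot\frac1{20}e^{-L}$.

All regrets are nonnegative and $e^{-L}\ge\sqrt p\,T^{-1/\kappa}$, which proves the first claim.

For the benchmark, use $e^{sx}$ with $1\le e^s\le\sqrt m$. A common task then costs at most $\frac14e^{-s}+e^s/m\le\frac54e^{-s}$. If no task is rare, the choice $e^s=T^{1/\kappa}/p$ gives $\bar U_T^*\le\frac54pT^{-1/\kappa}$. If $N\ge1$ tasks are rare, the choice $e^s=T^{1/\kappa}$ gives
$$\bar U_T^*\le\left(\tfrac54+\tfrac N4\right)T^{-1/\kappa}\le\tfrac32NT^{-1/\kappa}.$$
Since $\mathbb EN=p$, the second claim follows. ∎

### D.4 Proof of Theorem 4.2

Let $J$ now be any independent set of size $k=\min\{r,T\}$, and let $\nu=T/k-\frac14\ge\frac{3T}{4k}$. For each $j\in J$, give type $(j,-)$ probability $1/(4T)$ and type $(j,+)$ probability $\nu/T$.

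Every $H\succ0$ satisfies $(H^{-1})_{jj}\ge1/H_{jj}$. By (7), the meta-learner's expected total cost is at least
$$\frac k4\min_{h>0}\Big(\frac1{4h}+\nu h\Big)=\frac k4\sqrt\nu.$$

Let $N_j^\pm$ count the tasks of type $(j,\pm)$. Since $J$ is independent, the infimum of the total ideal cost is
$$\frac12\sum_{j\in J}\sqrt{N_j^-N_j^+}\le\frac12\sum_{j\in J}N_j^-\sqrt{N_j^+}.$$
Conditioned on any one task having type $(j,-)$, the mean of $N_j^+$ is at most $\nu$. Jensen's inequality then gives $\mathbb E\big[N_j^-\sqrt{N_j^+}\big]\le\frac14\sqrt\nu$. The expected difference is therefore at least
$$\frac k8\sqrt\nu\ge\frac{\sqrt3}{16}\sqrt{kT}>0.108\sqrt{kT},$$
which proves the first claim.

For $q$ Kronecker factors, choose $J$ inside the basis of multi-indices that differ from $(1,\dots,1)$ in at most one position. Every coordinate is a combination of these with coefficients of $\ell_1$ norm at most $2q-1$. Restricting the basis coordinates to $|y_j|\le\log(100T)$ thus ensures $\|y\|_\infty\le(2q-1)\log(100T)$. It raises the infimum of the total ideal cost by at most $1/400$, so the difference still exceeds $\frac1{10}\sqrt{kT}$. ∎
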